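# Expected Kolmogorov Complexity beyond Linear Information Functions: a Transfer Theorem and Algorithmic Partial Information Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic aim of algorithmic information theory is to attach to individual strings the quantities that Shannon's theory attaches to random variables. Entropy and interaction information are expectations of complexity terms, up to the complexity $K(P)$ of the distribution. Lang, Baudot, Quax, and Forré asked whether the same can hold for partial information decompositions (PIDs). We answer this through a *transfer theorem* for arbitrary functions of finitely supported joint distributions. Such a function has an algorithmic counterpart if and only if adding one bit to a variable, or conditioning on one bit, changes it by a bounded amount. A counterpart is a function of strings that is Lipschitz for the information distance and has the given expectation, uniformly in a conditioning string. Its error is controlled by the excess length of the universal code, and is therefore $O(K(P))$. We then give an explicit PID of three strings whose expectation, for strings of length at most $m$, is within $O(K(P)+\log m)$ of an additive Shannon PID. No such approximation exists for a PID that depends only on the source–target marginals, or that is non-negative for three sources. Nevertheless, for i.i.d. sources over finite alphabets, a second explicit PID of strings converges per letter to the decomposition of Bertschinger, Rauh, Olbrich, Jost, and Ay.

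## 1 Introduction

Shannon entropy and Kolmogorov complexity are tied together by a classical theorem: for a computable distribution $P$, expected complexity equals entropy up to the complexity of $P$ [2, Theorem 8.1.1]. Lang, Baudot, Quax, and Forré [1] extended this to every region of an information diagram, and thereby to all linear combinations of joint entropies.

Many quantities of interest are not of this form. Our main example is *partial information decomposition* (PID) [3], which splits the information of two sources about a target into shared, unique, and complementary parts. An information diagram only shows the difference of the shared and the complementary part. In [1, Section 6.3], the authors propose to look for a decomposition of strings whose expectation is a Shannon PID. The usual definitions do not translate, since they compare averages [3] or optimize over distributions [4], and a single string offers neither.

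We first ask which functions of finitely supported distributions are expectations of quantities for strings at all. The transfer theorem, Theorem 3.3, shows that the only obstruction is *locking*: the possibility that one bit changes the function by an arbitrary amount. The theorem keeps the error $O(K(P))$ of the linear case. It applies to every finite quantity built from entropies by linear combinations and by unconstrained infima and suprema over auxiliary variables. The counterpart is obtained non-constructively, and it is unique up to the same error in $L^1(P)$.

For PIDs, this leads to an answer in three parts.

1. A two-source PID has an algorithmic PID as a counterpart exactly if it cannot be locked (Theorem 4.1). One such PID has an explicit formula for strings, with an additional error that is logarithmic in their length (Theorem 4.8).
2. The PIDs of [3] and [4] are not expectations of any algorithmic PID up to $O(K(P))$. Neither is any PID that is non-negative for three sources (Theorem 4.4).
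3. For i.i.d. sources over finite alphabets, the PID of [4] is the almost sure per-letter limit of an explicit algorithmic PID. The union information [5] of any number of sources is also such a limit of an explicit quantity for strings (Theorem 4.9).

Section 2 collects the preliminaries. Section 3 contains the transfer theorem and can be read without any knowledge of PID. Section 4 treats decompositions. Section 5 discusses earlier work and open questions, and the proofs follow in the appendices.

### Preliminaries and Notation

We write $\mathbb B=\{0,1\}^*$, and $\epsilon$ for the empty string. Logarithms are binary. Random variables take finitely many values, which we regard as strings. The set of finitely supported distributions on $\mathbb B^n$ is $\mathcal P_n$. For $\mathbf x\in\mathbb B^n$ and $I\subseteq[n]$, the subtuple with indices in $I$ is $x_I$. The symbols $\overset{+}{=}$ and $\overset{+}{<}$ denote relations that hold up to an additive constant. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

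## 2 Preliminaries on Kolmogorov Complexity and Information Decomposition

### 2.1 Kolmogorov Complexity

Let $K$ be prefix-free complexity and $y^*$ the first shortest program for $y$. As in [1], we set
$$Kc(x\mid y)=K(x\mid y^*),\qquad Kc_2(x;z\mid y)=Kc(x\mid y)-Kc(x\mid z,y),$$
and $Kc_3(x;y;z)=Kc_2(x;y)-Kc_2(x;y\mid z)$. For a computable distribution, $K(P)$ is the length of a shortest prefix-free program that computes $P$ to any requested precision.

**Summary 2.1.** We use the following standard facts [1, 2, 6].

- **(K1)** $\sum_x2^{-K(x\mid y)}\le1$. Hence $H(X\mid Y)\le \operatorname E K(X\mid Y)$ for random strings.
- **(K2)** $K(x\mid z)\overset{+}{<}K(x\mid y)+K(y\mid z)$.
- **(K3)** $Kc(x\mid y)\overset{+}{=}K(x,y)-K(y)$, so all identities of information diagrams hold up to constants [1, Section 4.4]. Moreover, $Kc(x\mid z,y)\overset{+}{<}K(x\mid z,y^*)$, and hence $0\overset{+}{<}Kc_2(x;z\mid y)$.
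- **(K4)** $K(x)\overset{+}{<}-\log P(x)+K(P)$ for computable $P$.
- **(K5)** If a program of length $\Delta$ enumerates, given $y$, a set $B\ni x$ of size $2^{O(m)}$, then $K(x\mid y)\le\log|B|+O(\Delta+\log m)$.
- **(K6)** For an i.i.d. sequence over a finite alphabet, $K(X^m)/m\to H(X)$ almost surely.

A superscript $c$ means that a string $c$ is added to all conditions. Facts (K1)–(K5) remain true, with constants independent of $c$. We omit the superscript when $c=\epsilon$.

The *information distance* [7] of two tuples and the *excess length* of $P\in\mathcal P_n$ are
$$d^c(\mathbf x,\mathbf y)=\sum_{i=1}^n\big[K^c(x_i\mid y_i)+K^c(y_i\mid x_i)\big],\qquad \rho^c(P)=\operatorname E_PK^c(\mathbf x)-H(P).$$
By (K1) and (K4), we have $\rho^c(P)\ge0$ for all $P$, and $\rho^c(P)\overset{+}{<}K^c(P)$ for computable $P$.

Let $P=\sum_u\lambda_uP_u$ be a finite mixture. Draw $U$ from $\lambda$ and then $\mathbf X$ from $P_U$. Directly from the definition,
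$$\sum_u\lambda_u\rho^c(P_u)=\rho^c(P)+I(U;\mathbf X).\tag{1}$$

### 2.2 Partial Information Decomposition

**Definition 2.2 (PID, Algorithmic PID).** A *PID* is a function $SI(X,Y;Z)$ on $\mathcal P_3$ that is symmetric in $X,Y$ and satisfies
$$\max\{0,\ I(X;Z)-I(X;Z\mid Y)\}\le SI(X,Y;Z)\le\min\{I(X;Z),I(Y;Z)\}.$$
An *algorithmic PID* is a function $si(x,y;z)$ on $\mathbb B^3$ with $si(x,y;z)\overset{+}{=}si(y,x;z)$ and
$$\max\{0,\ Kc_3(x;y;z)\}\overset{+}{<}si(x,y;z)\overset{+}{<}\min\{Kc_2(x;z),Kc_2(y;z)\}.$$

The shared information $SI$ determines the unique information $UI(X\setminus Y;Z)=I(X;Z)-SI$ and the complementary information $CI=I(X;Z\mid Y)-UI(X\setminus Y;Z)$. The bounds say that the four parts of $I(XY;Z)$ are non-negative. For strings, the same holds up to a constant.

The *BROJA decomposition* [4] and the *union information* [5] are given by
$$UI_{\mathrm B}(X\setminus Y;Z)=\min_QI_Q(X;Z\mid Y),\qquad I_\cup(X_1,\dots,X_q;Z)=\min_QI_Q(X_1\cdots X_q;Z).$$
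Here $Q$ ranges over the distributions in which every source has its prescribed joint law with $Z$. We will use the triangle inequality [8, Proposition 2]:
$$UI_{\mathrm B}(X\setminus Y;Z)\le UI_{\mathrm B}(X\setminus A;Z)+UI_{\mathrm B}(A\setminus Y;Z).\tag{2}$$

## 3 A Transfer Theorem for Information Functions

### 3.1 A Formulation of the Transfer Theorem

**Definition 3.1 (Stable Function).** A function $F:\mathcal P_n\to\mathbb R$ is *stable* if there is a constant $L$ with the following properties.

- **(S1)** If $h:\mathbb B\to\mathbb B$ is at most two-to-one on the support of $X_i$, then replacing $X_i$ by $h(X_i)$ changes $F$ by at most $L$.
- **(S2)** For all $P,Q\in\mathcal P_n$ and $\lambda\in[0,1]$,
$$\big|F(\lambda P+(1-\lambda)Q)-\lambda F(P)-(1-\lambda)F(Q)\big|\le L.$$

Property (S1) concerns adding a bit to one variable, and (S2) concerns conditioning on a bit. A failure of bounds of this kind is known as locking [9].

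**Definition 3.2 (Counterpart).** A *counterpart* of $F$ is a family of functions $f^c:\mathbb B^n\to\mathbb R$, indexed by $c\in\mathbb B$, for which there is a constant $C$ such that for all $c,\mathbf x,\mathbf y$ and all $P\in\mathcal P_n$:

- **(C1)** $|f^c(\mathbf x)-f^c(\mathbf y)|\le C\big(1+d^c(\mathbf x,\mathbf y)\big)$;
- **(C2)** $|\operatorname E_Pf^c-F(P)|\le C\big(1+\rho^c(P)\big)$.

For a *weak counterpart*, (C2) is only required for computable $P$, with $K^c(P)$ in place of $\rho^c(P)$.

Property (C1) makes $f^c$ a function of the information in the strings: computable re-encodings change it by a constant. Every counterpart is a weak counterpart. Neither notion depends on the universal machine.

**Theorem 3.3 (Transfer Theorem; See Proof 1).** *Let $F:\mathcal P_n\to\mathbb R$ be any function.*

1. *If $F$ is stable, then it has a counterpart. In particular, $\operatorname E_Pf=F(P)+O(K(P))$ for all computable $P\in\mathcal P_n$.*
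2. *Conversely, if $F$ has a counterpart, then it is stable. If $F$ is continuous on every finite-dimensional simplex in $\mathcal P_n$, a weak counterpart suffices.*

*Sketch of Proof.* The main step is to show that conditioning on any variable $U$ changes $F$ by $O(1+I(U;\mathbf X))$, however large the entropy of $U$ is. By Equation (1), this mutual information is at most the average excess length. Thus, the concave envelope of $F-C(1+\rho)$ lies below the convex envelope of $F+C(1+\rho)$. An affine function between the two is the expectation of a function of strings. Finally, (S1) allows us to make this function Lipschitz. Details are in Appendix A. ∎

### 3.2 General Consequences

**Corollary 3.4 (See Proof 2).**

1. *The function $H(X_I)$ has the counterpart $K^c(x_I)$.*
2. *Let $f,f'$ be counterparts of functions $F\le F'$. Then $\operatorname E_P(f^c-f'^c)^+=O(1+\rho^c(P))$. In particular, two counterparts of the same function agree in $L^1(P)$ up to this error.*
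3. *Stable functions form a vector space. If $G$ is stable on $\mathcal P_{n+1}$, then so are $\inf_VG(\mathbf X,V)$ and $\sup_VG(\mathbf X,V)$ on $\mathcal P_n$, provided they are finite. Here $V$ ranges over all variables jointly distributed with $\mathbf X$.*
4. *Let $f$ be a counterpart of $F$, and let $P_m$ be the law of the first $m$ letters of $n$ jointly stationary processes over finite alphabets. Then $(\operatorname E_{P_m}f-F(P_m))/m\to0$.*
5. *Let $f$ be a counterpart of $F$, and let $P$ be uniform on a finite set on which a group of coordinatewise relabelings acts transitively. For every $t\ge0$, we have $f(\mathbf x)=F(P)+O(K(P)+t)$ outside a set of probability $2^{-t}$.*

Part 1 recovers the expectation theorem of [1, Section 4.5] for finite supports. Part 3 extends the scope to formulas with any number of alternating optimizations. Part 4 is a per-letter statement that needs no computability assumption. Part 5 determines the counterpart on most elements of a homogeneous set, such as a type class.

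## 4 Algorithmic Partial Information Decomposition

### 4.1 Which Decompositions Have Counterparts?

**Theorem 4.1 (See Proof 3).** *A PID is stable if and only if it has a counterpart $(si^c)$ such that each $si^c$ is an algorithmic PID relative to $c$, with constants independent of $c$.*

To obtain stable PIDs, imagine an observer who knows $Y$ and wants to end up knowing $X$. Forgetting is free, and learning costs the information gained about $Z$.

**Definition 4.2 (Path Decompositions).** For $k\ge2$, set
$$UI_k(X\setminus Y;Z)=\inf\sum_{i=1}^kI(A_i;Z\mid A_{i-1}),\qquad SI_k=I(X;Z)-UI_k.$$
The infimum is over all variables $A_0=Y,A_1,\dots,A_k=X$ that are jointly distributed with $(X,Y,Z)$.

**Proposition 4.3 (See Proof 4).** *Each $SI_k$ is a stable PID and is additive over independent triples. As $k\to\infty$, the functions $UI_k$ decrease pointwise to $UI_{\mathrm B}$.*

Thus, the BROJA decomposition is a limit of expected algorithmic PIDs. The next theorem shows that it is not itself one.

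We call a PID *non-negative for three sources* if for all $X_1,X_2,X_3,Z$ there are a finite non-negative measure $\mu$ and sets $\widetilde X_1,\widetilde X_2,\widetilde X_3$ with
$$\mu(\widetilde X_i)=I(X_i;Z),\qquad\mu(\widetilde X_i\cap\widetilde X_j)=SI(X_i,X_j;Z)\quad(i\ne j).$$
This holds whenever $SI$ is the pairwise redundancy of a Williams–Beer decomposition [3] whose atoms for three sources are non-negative. One takes for $\widetilde X_i$ the set of atoms below the node $\{i\}$.

**Theorem 4.4 (See Proof 5).** *Let $SI$ be a PID that depends only on the laws of $(X,Z)$ and $(Y,Z)$, or that is non-negative for three sources. There are computable $P_m\in\mathcal P_3$ with $K(P_m)=O(\log m)$ and $H(Z)=m$ such that every algorithmic PID $si$ satisfies*
$$SI(P_m)-\operatorname E_{P_m}si=m/2+O(1).$$

No Lipschitz condition on $si$ is assumed here.

### 4.2 Explicit Decompositions for Strings

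Definition 4.2 uses only regions of information diagrams, so it can be copied to strings. Fix $z$, and write $a\vee b$ for the pair of $a$ and $b$ listed in lexicographic order. Set
$$\iota(a)=K(a)+K(z)-K(a,z),\qquad\gamma(a,b)=\iota(a\vee b)-\iota(a).$$
By (K3), we have $\iota(a)\overset{+}{=}Kc_2(a;z)$ and $\gamma(a,b)\overset{+}{=}Kc_2(b;z\mid a)$. Fix an integer $\tau_0\ge0$ with $\gamma\ge-\tau_0$ for all strings, and let $\tau=\tau_0+\lceil\sqrt{K(z)}\,\rceil$.

**Definition 4.5 (Path Decompositions of Strings).** With the minimum taken over all strings $a_0=y,a_1,\dots,a_k=x$, set
$$ui_k(x\setminus y;z)=\min\sum_{i=1}^k\gamma(a_{i-1},a_i),\qquad ui_\infty=\min_{k\ge2}\big[ui_k+(k-2)\tau\big].$$
For $2\le k\le\infty$, set $si_k(x,y;z)=\iota(x)-ui_k(x\setminus y;z)$.

The toll $\tau$ prevents small errors from accumulating along long paths.

**Proposition 4.6 (See Proof 6).** *Both $si_2$ and $si_\infty$ are algorithmic PIDs. The function $si_2$ satisfies (C1) for $c=\epsilon$. The function $si_\infty$ satisfies it in the arguments $x$ and $y$, and replacing $z$ by $z'$ changes it by $O\big((1+d(z,z'))\sqrt{K(z)+K(z')}\big)$. A change of universal machine changes $si_2$ by $O(1)$ and $si_\infty$ by $O(\sqrt{K(z)})$.*

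**Example 4.7.** The chain rule gives the symmetric formula
$$si_2(x,y;z)\overset{+}{=}\max_w\big[Kc_2(w;z)-Kc_2(w;z\mid x)-Kc_2(w;z\mid y)\big].\tag{3}$$
Think of $x,y$ as theories and of $z$ as data. Then (3) looks for a string $w$ that helps to compress the data but is of little use once either theory is known. For $z=(x,y)$, the bracket is $Kc_3(w;x;y)$ up to a constant, and so $si_2\overset{+}{=}Kc_2(x;y)$. This is the identity property of [10], for individual strings.

### 4.3 Expected Algorithmic Decompositions are Shannon Decompositions

**Theorem 4.8 (See Proof 7).** *Let $m\ge2$, and let $P$ be a computable distribution on triples of strings of length at most $m$. Then*
$$\operatorname E_P\,si_2=SI_2(P)+O\big(K(P)+\log m\big).$$

By Theorem 4.4, there is no such statement for the BROJA decomposition. The obstruction disappears for independent repetitions.

**Theorem 4.9 (See Proof 8).** *Consider i.i.d. sequences over finite alphabets, with an arbitrary joint law of the letters. The following limits hold almost surely and in expectation as $m\to\infty$.*

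1. *For two sources,*
$$\frac1m\,ui_\infty(X^m\setminus Y^m;Z^m)\longrightarrow UI_{\mathrm B}(X\setminus Y;Z).$$
*Hence all four parts of the algorithmic PID $si_\infty$ converge per letter to those of the BROJA decomposition.*
2. *For any number $q$ of sources,*
$$\frac1m\min_w\Big[\iota(w)+\sum_{i=1}^qui_\infty(X_i^m\setminus w;Z^m)\Big]\longrightarrow I_\cup(X_1,\dots,X_q;Z).$$

The left-hand sides refer to neither the alphabets nor the division of the strings into letters. By Proposition 4.6, the limit in part 1 is unchanged if each of the three strings is separately re-encoded by a fixed computable bijection.

## 5 Discussion

### 5.1 Major Findings: a Transfer Theorem and its Applications

We characterized the functions of finitely supported distributions that have algorithmic counterparts. Linearity plays no role in the criterion: only the effect of a single bit matters. For PIDs, the question of [1] has a positive answer for the stable ones and a negative answer for the two classes in Theorem 4.4. For the BROJA decomposition, it has a positive answer per letter for i.i.d. sources.

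### 5.2 The Context of this Work

The closest earlier result is the expectation theorem of [1]. Linear inequalities are the same for entropy and complexity up to logarithmic terms [11], whereas statements with quantifiers can differ [12]. Particular non-linear quantities have been transferred individually, for example the rate–distortion function [13]. We know of no earlier general criterion, and of no earlier PID of strings with a proven relation to a Shannon PID. See [14] for a survey of Shannon PIDs and [15, 16] for incompatibilities among their axioms.

Several ideas in our proofs come from elsewhere. Property (S2) makes $F$ a quasi-linear map in the sense of Banach space theory. The doubling argument in Lemma A.1 follows Kalton [17], see also [18], and we combine it with a soft-covering estimate as in [19]. Lemma A.2 uses the entropy distance studied in [20], and the regularization in Proof 1 is McShane's formula [21]. Proof 7 uses the typization method of [11]. Lemma B.2 adapts the copy argument of Zhang and Yeung [22] to strings. The function $UI_2$ resembles the secret-key bound of Gohari and Anantharam [23], and (3) is a penalized form of the redundancy of Griffith and Ho [24].

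### 5.3 Unanswered Questions and Future Directions

**Explicit counterparts.** Theorem 3.3 gives no formula. We have not shown that $si_k$ is a counterpart of $SI_k$ for $2<k<\infty$, nor that the logarithmic term in Theorem 4.8 can be removed.

**Atypical strings.** Our uniqueness statement holds in $L^1(P)$. It says little about tuples that are typical for no simple distribution. Is there a canonical value on those?

**Dependent letters.** Theorem 4.9 assumes independent letters. We do not know whether $ui_\infty/m$ converges for every stationary ergodic source.

### 5.4 Conclusion

To find out whether an information quantity has an algorithmic counterpart, one only has to check what one bit can do to it.

## A Proofs for Section 3

**Lemma A.1.** *Assume (S2). For every finite mixture $P=\sum_u\lambda_uP_u$,*
$$\Big|F(P)-\sum_u\lambda_uF(P_u)\Big|\le28L\big(1+I(U;\mathbf X)\big).$$

*Proof.* We may assume all $\lambda_u>0$. Let $\Sigma$ be the support of $P$, and let $\|\cdot\|$ be the $\ell^1$-norm on $\mathbb R^\Sigma$. Extend $F$ to vectors $q\ge0$ by $F(q)=\|q\|F(q/\|q\|)$ and $F(0)=0$. Then (S2) reads
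$$|F(q+q')-F(q)-F(q')|\le L(\|q\|+\|q'\|).\tag{4}$$

For a signed vector, put $F(s)=F(s^+)-F(s^-)$. If $s=q-q'$ with $q,q'\ge0$, then $q-s^+=q'-s^-\ge0$. Applying (4) twice gives
$$|F(s)-F(q)+F(q')|\le L(\|q\|+\|q'\|).\tag{5}$$
For signed $s,t$, take $q=s^++t^+$ and $q'=s^-+t^-$. Equations (4) and (5) yield
$$|F(s+t)-F(s)-F(t)|\le2L(\|s\|+\|t\|).\tag{6}$$
Splitting off one coordinate at a time in (4) also shows that $|F(s)|\le M\|s\|$, for a constant $M$ depending on $\Sigma$.

Let $U_1,U_2,\dots$ be independent with law $\lambda$, and set
$$s_N=\frac1N\sum_{i=1}^N(P_{U_i}-P).$$
The vector $s_{2N}$ is the average of two copies of $s_N$. Thus, (6) gives
$$|\operatorname EF(s_{2N})-\operatorname EF(s_N)|\le2L\operatorname E\|s_N\|.$$
We have $|\operatorname EF(s_N)|\le M\operatorname E\|s_N\|\to0$ by the law of large numbers. By (5), $\operatorname EF(s_1)$ is within $2L$ of $\sum_u\lambda_uF(P_u)-F(P)$. The quantity in the lemma is therefore at most
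$$2L+2L\sum_{j\ge0}\operatorname E\|s_{2^j}\|.\tag{7}$$

Put $r(u,\mathbf x)=P_u(\mathbf x)/P(\mathbf x)$. For each $\mathbf x$, this has mean $1$ over $u\sim\lambda$, and
$$\|s_N\|=\sum_{\mathbf x}P(\mathbf x)\Big|\frac1N\sum_ir(U_i,\mathbf x)-1\Big|.$$
Split $r$ into $r\mathbf 1_{r\le\sqrt N}$ and $r\mathbf 1_{r>\sqrt N}$. The first part has variance at most $\sqrt N$. For the second, we use the triangle inequality. This gives
$$\operatorname E\|s_N\|\le N^{-1/4}+2\Pr\big(r(U,\mathbf X)>\sqrt N\big),$$
where the probability refers to the joint law of $(U,\mathbf X)$.

Under that law, $\operatorname E\log r=I:=I(U;\mathbf X)$. Moreover, $\operatorname E(\log r)^-\le\max_{0<t\le1}t\log(1/t)<1$. Hence
$$\sum_{j\ge0}\Pr(2\log r>j)\le1+2\operatorname E(\log r)^+\le2I+3.$$
Since $\sum_j2^{-j/4}<7$, the expression (7) is at most $L(8I+28)$. ∎

**Lemma A.2.** *If $F$ is stable, then for all jointly distributed tuples $\mathbf X,\mathbf Y$,*
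$$|F(\mathbf X)-F(\mathbf Y)|=O\Big(1+\sum_i\big[H(X_i\mid Y_i)+H(Y_i\mid X_i)\big]\Big).$$

*Proof.* We can pass from $\mathbf X$ to $\mathbf Y$ in $2n$ steps, replacing each $X_i$ first by $(X_i,Y_i)$ and then by $Y_i$. It thus suffices to show that replacing one variable $V$ by a function $h(V)$ changes $F$ by $O(1+\eta)$, where $\eta=H(V\mid h(V))$.

Let $J=1+\lfloor-\log P(V\mid h(V))\rfloor$. Then $\operatorname EJ\le1+\eta$. Comparison with the distribution $2^{-j}$ gives $H(J)\le\operatorname EJ$. By Lemma A.1, conditioning on $J$ changes $F$ by $O(1+\eta)$ on average, both before and after the replacement.

Given $J=j$, the fibers of $h$ on the support of $V$ have at most $2^j$ elements. So $h$ is a composition of $j$ maps that are at most two-to-one. By (S1), the replacement changes the conditional value of $F$ by at most $Lj$. Averaging over $j$ finishes the proof. ∎

**Proof 1 for Theorem 3.3.**

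*Part 1.* Fix $c$ and omit it from the notation. No constant below depends on it. Set
$$F_\pm(P)=F(P)\pm28L\big(1+\rho(P)\big).$$
Equation (1) and $\rho\ge0$ give $I(U;\mathbf X)\le\sum_u\lambda_u\rho(P_u)$. By Lemma A.1, every finite mixture satisfies
$$\sum_u\lambda_uF_-(P_u)\le F\Big(\sum_u\lambda_uP_u\Big)\le\sum_u\lambda_uF_+(P_u).\tag{8}$$

Let $\Sigma\subset\mathbb B^n$ be finite, and let $P$ range over the simplex on $\Sigma$. By (8), the convex hulls of
$$\{(P,t):t\le F_-(P)\}\qquad\text{and}\qquad\{(P,t):t>F_+(P)\}$$
are disjoint. They are therefore separated by a hyperplane in the product of $\mathbb R$ with the affine hull of the simplex. The hyperplane is not vertical, since both sets project onto the whole simplex. So it is the graph of $P\mapsto\operatorname E_Pg_\Sigma$ for a function $g_\Sigma$, and $F_-(P)\le\operatorname E_Pg_\Sigma\le F_+(P)$.

Point masses show that $g_\Sigma(\mathbf x)$ is bounded independently of $\Sigma$. Exhaust $\mathbb B^n$ by finite sets and pass to a pointwise convergent subsequence. The limit $g$ satisfies
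$$|\operatorname E_Pg-F(P)|\le28L\big(1+\rho(P)\big)\qquad\text{for all }P\in\mathcal P_n.\tag{9}$$

For a constant $A$ to be chosen, define
$$f(\mathbf x)=\inf_{\mathbf y}\big[g(\mathbf y)+A\,d(\mathbf x,\mathbf y)\big].$$
Since $d(\mathbf x,\mathbf x)=O(1)$, we have $f\le g+O(A)$. This gives the upper bound in (C2).

For the lower bound, let $\mathbf X\sim P$, and let $\mathbf Y$ be any function of $\mathbf X$, with law $Q$. Put $D=\operatorname Ed(\mathbf X,\mathbf Y)$. By (K1) and Lemma A.2,
$$F(Q)\ge F(P)-O(1+D).$$
Furthermore,
$$K(\mathbf y)\overset{+}{<}K(\mathbf x)+\sum_iK(y_i\mid x_i),\qquad H(\mathbf Y)\ge H(\mathbf X)-\sum_i\operatorname EK(X_i\mid Y_i),$$
so $\rho(Q)\overset{+}{<}\rho(P)+D$. With (9), we obtain
$$\operatorname Eg(\mathbf Y)\ge F(P)-28L\rho(P)-A_0(1+D)$$
for a constant $A_0$. Take $A=A_0$. Then
$$\operatorname E\big[g(\mathbf Y)+A\,d(\mathbf X,\mathbf Y)\big]\ge F(P)-28L\rho(P)-A_0.$$

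As $P$ has finite support, the infimum of the left-hand side over $\mathbf Y$ is $\operatorname E_Pf$. This proves (C2) and shows that $f$ is finite. By (K2), $d$ satisfies the triangle inequality up to a constant, which gives (C1).

*Part 2.* Let $P=\lambda P_0+(1-\lambda)P_1$. Let $c$ be the table of a rational distribution that dominates $P/2$. Then $\rho^c(P)=O(1)$ by (K4). Equation (1) gives $\lambda\rho^c(P_0)+(1-\lambda)\rho^c(P_1)=O(1)$. Since $\operatorname E_Pf^c$ is affine in $P$, (C2) implies (S2).

For (S1), let $c$ contain such tables for the laws before and after applying $h$, together with the table of $h$ on the support of $X_i$. Both excess lengths are $O(1)$. So is the distance $d^c$ between a tuple in the support and its image. Now (C1) and (C2) imply (S1).

For a weak counterpart, first take all distributions and $\lambda$ rational, and let $c$ list them exactly. All complexities $K^c(P)$ involved are then $O(1)$, and the same argument applies. Continuity extends the two bounds to all distributions. ∎

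**Proof 2 for Corollary 3.4.** We omit $c$.

1. Property (C1) follows from (K2). By (K3), $K(\mathbf x)\overset{+}{=}K(x_I)+Kc(\mathbf x\mid x_I)$. By (K1), the two summands have expectations at least $H(X_I)$ and $H(\mathbf X\mid X_I)$. Hence $0\le\operatorname EK(X_I)-H(X_I)\overset{+}{<}\rho(P)$.

2. Let $G=\{f>f'\}$, and assume $P(G)>0$. Applying (C2) to the conditional law $P|_G$ gives
$$\operatorname E_P(f-f')^+=O\big(P(G)(1+\rho(P|_G))\big).$$
By (1), we have $P(G)\rho(P|_G)\le\rho(P)+1$.

3. The first claim is clear. Every extension of $\mathbf X$ by a variable $V$ induces an extension of the tuple in which $X_i$ is replaced by $h(X_i)$, and every extension of that tuple arises in this way. Likewise, the extensions of $\lambda P+(1-\lambda)Q$ are exactly the $\lambda$-mixtures of an extension of $P$ and an extension of $Q$. So (S1) and (S2) pass to infima and suprema.

4. Encode blocks of length $\ell$ with an optimal prefix code for $P_\ell$. This shows that $\limsup_m\operatorname E_{P_m}K/m\le(H(P_\ell)+1)/\ell$. Letting $\ell\to\infty$ gives $\rho(P_m)=o(m)$. Now apply (C2).

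5. Let $G$ be an event of probability $\delta>0$. Then $P$ is the uniform mixture of the translates of $P|_G$, and this mixture has $I(U;\mathbf X)=\log(1/\delta)$. On each translate, $F$ is within $nL$ of $F(P|_G)$. By (K4), $\rho(P|_G)\overset{+}{<}K(P)+\log(1/\delta)$. Lemma A.1 and (C2) thus give
$$\operatorname E_{P|_G}f=F(P)+O\big(K(P)+\log(1/\delta)\big).$$
Apply this to the two events on which $f$ lies above, or below, $F(P)$ by more than a large multiple of $K(P)+t$. Each must have probability at most $2^{-t-1}$. ∎

## B Proofs for Section 4

**Proof 3 for Theorem 4.1.** One direction is part 2 of Theorem 3.3. For the other, let $f$ be a counterpart of $SI$. By averaging, we may assume that it is symmetric in $x,y$.

Let $\ell$ and $u$ be the lower and upper bounds for an algorithmic PID in Definition 2.2, relative to $c$. Both satisfy (C1), and $\ell\overset{+}{<}u$ by (K3). Therefore
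$$si=\min\{u,\max\{\ell,f\}\}$$
is an algorithmic PID that satisfies (C1). Moreover, $|si-f|\le(\ell-f)^++(f-u)^+$.

By part 1 of Corollary 3.4, the terms in $\ell$ and $u$ are counterparts of the corresponding bounds on $SI$. By part 2, $\operatorname E_P|si-f|=O(1+\rho^c(P))$. This gives (C2). ∎

For the next lemma, fix $Z$ and write $D(A,B)=\inf_kUI_k(B\setminus A;Z)$. Concatenating paths shows that $D$ satisfies the triangle inequality. We work on a non-atomic probability space, so that every finite extension of a joint law can be realized, and we ignore null sets.

**Lemma B.1.** *If $(X,Z)$ and $(X',Z)$ have the same law, then $D(X,X')=0$.*

*Proof.* Assume that all values of $Z$ have positive probability. For an event $E$, let $v(E)$ be the vector with entries $P(E\cap\{Z=z\})$. The function
$$\eta(v)=-\sum_zv_z\log\frac{v_z}{\|v\|}$$
is continuous, concave, and positively homogeneous on non-negative vectors. Put $J(v,v')=\eta(v+v')-\eta(v)-\eta(v')$. Fix $\varepsilon\in(0,1)$.

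*Step 1: one exchange.* Let $B$ be a variable, and let $a\ne b$ be two of its values. Let $G\subseteq\{B=a\}$ and $G'\subseteq\{B=b\}$ have vectors proportional to $v(B=a)$ and $v(B=b)$, respectively. Take $E\subseteq G$ and $E'\subseteq G'$ with $v(E)=v(E')$. Let $B'$ arise from $B$ by exchanging its values on $E$ and $E'$. We claim that
$$D(B,B')\le J(v(G),v(G')).\tag{10}$$
Indeed, let $M$ equal a new symbol on $G\cup G'$ and equal $B$ elsewhere. Proportionality gives $I(M;Z\mid B)=0$. On $G\cup G'$, the two level sets of $B'$ have the vectors $v(G)$ and $v(G')$. Hence $I(B';Z\mid M)=J(v(G),v(G'))$.

*Step 2: bridges.* Consider a triple $(a,b,z)$ with $a\ne b$ such that $(a,z)$ and $(b,z)$ are in the support of $(X,Z)$. Let $u(0)$ and $u(1)$ be the multiples of $v(X=a)$ and $v(X=b)$ whose entry at $z$ is $1$. Interpolate linearly to define $u(t)$, and put $u_j=u(j/N)$.

The increments $\Delta_i=\eta(u(\frac i{2N}))-\eta(u(\frac{i-1}{2N}))$ are non-increasing, by concavity. Therefore
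$$\sum_{j=1}^NJ(u_{j-1},u_j)=\sum_{j=1}^N(\Delta_{2j-1}-\Delta_{2j})\le\Delta_1-\Delta_{2N}.$$
The right-hand side tends to $0$ by continuity. Fix $N$ such that it is at most $\varepsilon$ for all triples.

*Step 3: a reservoir.* Choose a variable $V$ with values outside the alphabet $\mathcal X$ of $X$, as follows. For each triple and each $0<j<N$, it has a separate value whose vector is a small positive multiple of $u_j$. One further value takes the remaining probability.

Let $T$ be an event of probability $\varepsilon$ that is independent of $(X,X',V,Z)$. Let $A$ and $A'$ equal $V$ on $T$, and equal $X$ and $X'$, respectively, outside $T$. Then $(A,Z)$ and $(A',Z)$ have the same law, and
$$I(A;Z\mid X)\le\varepsilon H(Z),\qquad I(X';Z\mid A')\le\varepsilon H(Z).$$

*Step 4: exchanging along a bridge.* Let $(B,Z)$ have the law of $(A,Z)$, and let $a\ne b$ be in $\mathcal X$. Let $E\subseteq\{B=a,Z=z\}$ and $E'\subseteq\{B=b,Z=z\}$ both have probability $\delta$. We claim that exchanging the values on $E$ and $E'$ costs at most $2\varepsilon\delta$, as measured by $D$.

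Let $a_0=a,a_1,\dots,a_N=b$ be the values along the bridge for $(a,b,z)$. By cutting $E$ and $E'$ into pieces, we may assume that $\delta u_j\le v(B=a_j)$ for all $j$. Choose $G_j\subseteq\{B=a_j\}$ with $v(G_j)=\delta u_j$, such that $G_0\cap\{Z=z\}=E$ and $G_N\cap\{Z=z\}=E'$.

Regard $G_j\cap\{Z=z\}$ as a token at site $j$. All tokens have the same vector. Swapping the tokens that currently occupy sites $j-1$ and $j$ is an exchange as in Step 1. By (10), it costs at most $\delta J(u_{j-1},u_j)$. The transposition of sites $0$ and $N$ is a product of adjacent transpositions in which each occurs at most twice. Step 2 gives the claim.

*Step 5: from $A$ to $A'$.* Start with $B=A$. For each $z$, treat the values $a\in\mathcal X$ one after another. The events
$$\{B=a\ne A',\,Z=z\}\qquad\text{and}\qquad\{B\ne a=A',\,Z=z\}$$
lie outside $T$ and have equal probability, at most $P(A'=a,Z=z)$. Split the second event according to the value of $B$, and exchange its pieces with pieces of the first.

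Afterwards, $B=a$ if and only if $A'=a$ on $\{Z=z\}$, and later exchanges do not affect this. At the end, $B=A'$. The exchanged probabilities $\delta$ sum to at most $1$, so Step 4 gives $D(A,A')\le2\varepsilon$.

Altogether, $D(X,X')\le2\varepsilon(1+H(Z))$. Let $\varepsilon\to0$. ∎

**Proof 4 for Proposition 4.3.** We have
$$I(B;Z\mid A)-I(A;Z\mid B)=I(B;Z)-I(A;Z).$$
Reversing a path thus shows that $SI_k$ is symmetric. Clearly $UI_k\ge0$, and repeating a variable shows that $UI_k$ is non-increasing in $k$. Choosing $A_1$ constant, or equal to $X$, gives $UI_2\le\min\{I(X;Z),I(X;Z\mid Y)\}$. So $SI_k$ is a PID. Entropies are stable with $L=1$, and hence $SI_k$ is stable by part 3 of Corollary 3.4.

Consider two independent triples. Running independent paths in parallel shows that $UI_k$ is subadditive. Conversely, a path $(A_i)$ from $Y_1Y_2$ to $X_1X_2$ gives the two paths
$$Y_1,A_1,\dots,A_{k-1},X_1\qquad\text{and}\qquad Y_2,A_1Z_1,\dots,A_{k-1}Z_1,X_2.$$
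Their $i$-th steps, with targets $Z_1$ and $Z_2$, cost at most $I(A_i;Z_1\mid A_{i-1})$ and $I(A_i;Z_2\mid A_{i-1}Z_1)$. For $i=1$, this uses the independence of the triples. The two bounds sum to $I(A_i;Z_1Z_2\mid A_{i-1})$, which proves additivity.

Equation (2) and $UI_{\mathrm B}(B\setminus A;Z)\le I(B;Z\mid A)$ give $UI_{\mathrm B}\le UI_k$. Conversely, choose $X'$ such that $(X',Y,Z)$ has a law attaining the minimum in $UI_{\mathrm B}$. By Lemma B.1,
$$D(Y,X)\le I(X';Z\mid Y)+D(X',X)=UI_{\mathrm B}(X\setminus Y;Z).\qquad∎$$

**Proof 5 for Theorem 4.4.** Let $Z$ be uniform on $\{0,1\}^m$. According to an independent fair coin, let $(X,Y)$ be $(Z,\epsilon)$ or $(\epsilon,Z)$. This law $P_m$ has complexity $O(\log m)$. In every outcome, one source is empty. The bounds of Definition 2.2 thus give $si=O(1)$ on the support.

It remains to show that $SI(P_m)=I(X;Z)=m/2$. The pairs $(X,Z)$ and $(Y,Z)$ have the same law. Under the first assumption, $SI(X,Y;Z)=SI(X,X;Z)$, and this equals $I(X;Z)$ by Definition 2.2.

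Under the second assumption, $UI(X_i\setminus X_j;Z)=\mu(\widetilde X_i\setminus\widetilde X_j)$. Hence $UI$ satisfies the triangle inequality. Since also $UI(B\setminus A;Z)\le I(B;Z\mid A)$, it follows that $UI\le UI_k$ for every $k$. Lemma B.1 now gives $UI(X\setminus Y;Z)=0$. ∎

**Proof 6 for Proposition 4.6.** The identity $\gamma(a,b)-\gamma(b,a)=\iota(b)-\iota(a)$ is exact. Reversing paths therefore shows that $si_2$ and $si_\infty$ are symmetric. Every step costs at least $-\tau_0$, so $-2\tau_0\le ui_\infty\le ui_2$. The choices $a_1=\epsilon$ and $a_1=x$ give
$$ui_2\overset{+}{<}\min\{Kc_2(x;z),Kc_2(x;z\mid y)\}.$$
Together, these are the bounds of Definition 2.2.

By (K2), both $\iota$ and $\gamma$ are Lipschitz in all arguments, including $z$. They change by $O(1)$ with the machine. This proves the claims for $si_2$.

For $si_\infty$, changing $x$ or $y$ affects only one step of a path. An optimal path has $O(\sqrt{K(z)})$ steps, because $ui_2\overset{+}{<}K(z)$ and each step beyond the second costs at least $\sqrt{K(z)}$ with its toll. Replacing $z$ by $z'$ changes each step and its toll by $O(1+d(z,z'))$. A change of machine changes them by $O(1)$. The remaining claims follow. ∎

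**Proof 7 for Theorem 4.8.** Put $\Delta=K(P)+\log m$. Let $\Sigma$ be the set of triples of strings of length at most $m$.

From a program for $P$, we can compute a rational distribution with full support on $\Sigma$ that is within total variation $1/m$ of $P$. Both $si_2$ and $SI_2$ are $O(m)$. By (S2), passing to this distribution changes both sides of the theorem by $O(1)$. We may thus assume that $P$ is rational, has full support, and has a table of complexity $O(\Delta)$.

For $\mathbf x=(x,y,z)$ and a distribution $Q$ on $\Sigma$, set
$$\Lambda(Q)=H_Q(Z)-H_Q(Z\mid X)-H_Q(Z\mid Y),$$
$$\ell(\mathbf x\mid w)=Kc(z\mid w)-Kc(z\mid x,w)-Kc(z\mid y,w).$$
Let $\check\Lambda$ be the convex envelope of $\Lambda$. Expanding the definitions gives
$$SI_2(P)=\Lambda(P)-\check\Lambda(P),\qquad si_2(\mathbf x)\overset{+}{=}\ell(\mathbf x\mid\epsilon)-\min_w\ell(\mathbf x\mid w).$$
By part 1 of Corollary 3.4, it suffices to show that $\operatorname E_P\min_w\ell(\mathbf x\mid w)=\check\Lambda(P)+O(\Delta)$. The integer $t=\lfloor\check\Lambda(P)\rfloor$ has $O(\log m)$ bits.

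*Upper bound.* Search for a rational channel from $\mathbf X$ to a variable $W$ with $\sum_wP(w)\Lambda(P|_{W=w})<t+2$. Such a channel exists, and the inequality is semi-decidable. The resulting joint law has complexity $O(\Delta)$. Part 1 of Corollary 3.4 gives $\operatorname E\ell(\mathbf X\mid W)\le\check\Lambda(P)+O(\Delta)$.

*Lower bound.* The convex function $\check\Lambda$ has a supporting affine function at the interior point $P$. Rounding its coefficients down and subtracting $1$, we obtain $g:\Sigma\to\mathbb Z$ with
$$\operatorname E_Qg<\Lambda(Q)\ \text{ for all }Q,\qquad\operatorname E_Pg>t-2.$$
Both conditions are semi-decidable, the first by compactness of the simplex. So we may take $g$ of complexity $O(\Delta)$. It remains to prove that
$$g(\mathbf x)\le\ell(\mathbf x\mid w)+O(\Delta)\qquad\text{for all }\mathbf x\in\Sigma,\ w\in\mathbb B.$$

Point masses show that $g<0$, and we have $|\ell|=O(m)$. We may therefore assume $|g(\mathbf x)|=O(m)$, since otherwise there is nothing to prove. Put $h_I=K(x_I\mid w^*)$. Let $B$ be the set of all $\mathbf x'\in\Sigma$ such that $g(\mathbf x')=g(\mathbf x)$ and, for all $I\subseteq[3]$,
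$$K(x'_I\mid w^*)\le h_I,\qquad K(\mathbf x'\mid x'_I,w^*)\le K(\mathbf x\mid x_I,w^*).$$
This set contains $\mathbf x$ and can be enumerated from $w^*$ and $O(\Delta)$ further bits. By (K5), $\log|B|\ge h_{[3]}-O(\Delta)$.

Let $Q$ be uniform on $B$. By (K1) and the chain rule,
$$H_Q(X_I)\le h_I,\qquad H_Q(\mathbf X\mid X_I)\le h_{[3]}-h_I+O(\log m).$$
These two entropies sum to $\log|B|$. Hence $H_Q(X_I)=h_I+O(\Delta)$ for all $I$. It follows that
$$g(\mathbf x)=\operatorname E_Qg<\Lambda(Q)=\ell(\mathbf x\mid w)+O(\Delta).\qquad∎$$

For the last lemma, let $x,z$ be words of length $m\ge2$ over fixed finite alphabets. Let $S$ be the set of words that have the same joint type with $z$ as $x$ has. For any string $a$, define
$$\psi(a)=\min_{x'\in S}Kc_2(x';z\mid a).$$

**Lemma B.2.** *For all strings $a,b$, whatever their lengths,*
$$\psi(a)\le\psi(b)+Kc_2(b;z\mid a)+O(\log m).$$
*The constant depends only on the alphabets and the machine.*

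*Proof.* Let $x'$ attain $\psi(b)$, and put $j=Kc(x'\mid b)=O(m)$. The set
$$S'=\{x''\in S:Kc(x''\mid b)\le j\}$$
contains $x'$. It can be enumerated from $b^*$, $z$, and $O(\log m)$ bits that specify $j$ and the type. By (K3) and (K5),
$$Kc(x'\mid z,b)\le\log|S'|+O(\log m).$$

By (K1), some $x''\in S'$ satisfies $Kc(x''\mid z,a,b)\ge\log|S'|$. Also, $Kc(x''\mid a,b)\overset{+}{<}j$. Therefore
$$Kc_2(x'';z\mid a,b)\le j-Kc(x'\mid z,b)+O(\log m)=\psi(b)+O(\log m).$$
Finally, (K3) gives
$$\psi(a)\le Kc_2(x'';z\mid a)\overset{+}{<}Kc_2(b;z\mid a)+Kc_2(x'';z\mid a,b).\qquad∎$$

**Proof 8 for Theorem 4.9.** All normalized quantities are bounded, so it suffices to prove almost sure convergence. If $H(Z)=0$, they tend to $0$. Otherwise, (K6) shows that $\tau$ is almost surely of order $\sqrt m$. We write $x,y,z,x_i$ for the sampled words.

*Part 1, upper bound.* By Proposition 4.3, there is a path $A_0,\dots,A_k$ whose cost is within $\varepsilon$ of $UI_{\mathrm B}$. Extend the i.i.d. sequence by these variables, and use the words $A_i^m$ as a path of strings. By (K6), its cost divided by $m$ converges to the Shannon cost. The toll is $O(\sqrt m)$. Now let $\varepsilon\to0$.

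*Part 1, lower bound.* Apply Lemma B.2 along an optimal path from an arbitrary string $w$ to $x$. We have $\psi(x)=O(1)$. For large $m$, the toll exceeds the error of the lemma in each step. Hence, uniformly in $w$,
$$\psi(w)\le ui_\infty(x\setminus w;z)+O(\log m).\tag{11}$$

Let $x'\in S$, and let $\widehat Q$ be the joint type of $(x',y,z)$. Describing $z$ by its index in a conditional type class gives
$$Kc(z\mid x',y)\le mH_{\widehat Q}(Z\mid X,Y)+O(\log m).$$
The two source–target marginals of $\widehat Q$ are the empirical ones, and they converge to the true marginals. By compactness and continuity of entropy,
$$H_{\widehat Q}(Z\mid X,Y)\le\max_QH_Q(Z\mid X,Y)+o(1)$$
uniformly in $x'$, where $Q$ ranges as in the definition of $UI_{\mathrm B}$.

By (K3) and (K6), $Kc(z\mid y)=mH(Z\mid Y)+o(m)$. Consequently, $\psi(y)\ge m\,UI_{\mathrm B}-o(m)$. Equation (11) with $w=y$ gives the lower bound. The limits of the other three parts follow from (K6).

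*Part 2, upper bound.* Let $W=(X_1',\dots,X_q')$ be such that $(W,Z)$ has a law attaining $I_\cup$. Then $UI_{\mathrm B}(X_i\setminus W;Z)=0$ for all $i$. Extend the i.i.d. sequence by $W$, take $w=W^m$, and apply part 1 and (K6).

*Part 2, lower bound.* Fix any $w$, and let $S_i,\psi_i$ be defined from $x_i$ as above. Choose successively $x_i'\in S_i$ attaining $\psi_i(w,x_1',\dots,x_{i-1}')$. By Lemma B.2 and (11),
$$\psi_i(w,x'_1,\dots,x'_{i-1})\le\psi_i(w)+O(\log m)\le ui_\infty(x_i\setminus w;z)+O(\log m).$$
The chain rule now gives
$$Kc_2(x_1',\dots,x_q';z)\le\iota(w)+\sum_iui_\infty(x_i\setminus w;z)+O(\log m).$$
The type argument of part 1 shows that the left-hand side is at least $m\,I_\cup-o(m)$, uniformly in the choice of the $x_i'\in S_i$. This proves the lower bound. ∎
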